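# Minimax and Admissible Proper Bayes Estimation of a Mean Vector in Five or More Dimensions under a Finite Third Moment

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. Background and Definitions

Let $X=\theta+Z$, where $\theta\in\mathbf R^p$ is unknown and $Z$ has a known Lebesgue density $f$ with mean zero and finite covariance matrix $\Sigma$. An estimator $\delta$ of $\theta$ is judged by its risk
$$R(\theta,\delta)=E|\delta(\theta+Z)-\theta|^2,$$
where $|\cdot|$ is the Euclidean norm. The estimator $X$ has constant risk $\operatorname{tr}\Sigma$.

**Definition 1.1.1.** An estimator is *minimax* if no estimator has smaller maximum risk. It is *admissible* if no estimator has a risk that is nowhere larger and somewhere smaller.

**Definition 1.1.2.** An estimator is *proper Bayes* if it minimizes $\int R(\theta,\delta)\,\Pi(d\theta)$ for some probability measure $\Pi$. A *two stage prior* is a mixture, possibly of infinite mass, of the laws $N_p(\mu,\tau B)$ over $(\mu,\tau)$, with $B$ a fixed positive definite matrix.

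For $Z\sim N_p(0,I_p)$, Strawderman [20] found proper Bayes minimax estimators when $p\ge5$. There are none when $p\le4$ (see [4], [21]). Building on Faith [7], Choi [6] studied the prior
$$\theta\mid t\sim N_p\Big(0,\frac t{1-t}I_p\Big),\qquad h(t)\propto t^{p/2}(1-t)^{\alpha(p-2)-p/2},\tag{1.1.1}$$
whose density decays like $|\theta|^{-2\alpha(p-2)-2}$. For $p\ge3$ its posterior mean is minimax if
$$-\frac1{p-2}<\alpha\le1-\frac1{p-2}.\tag{1.1.2}$$
The main theorem of [6] states that for $p\ge5$ the values $\alpha>1/2$ in this range give proper Bayes minimax admissible estimators. Further classes for the normal law appear in [2], [10], [14] and [16].

Brown [3] showed that $X$ is inadmissible for $p\ge3$ in very general location problems. The non-normal Bayes minimax estimators known to us, however, require spherical or elliptical symmetry. The closest results are those of Maruyama [15] and of Fourdrinier, Kortbi and Strawderman [8], who obtain proper Bayes minimax estimators for certain scale mixtures of normals. Generalized Bayes minimax estimators for other spherical laws are given in [9] and [17].

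### 1.2. Outline

We remove normality from the existence theorem and find the exact order of moment that can replace it. The main result (Theorem 3.3.2) is the following.

> Let $p\ge1$ and $s\ge2$. Every density on $\mathbf R^p$ with mean zero and $E|Z|^s<\infty$ admits a proper Bayes minimax admissible estimator if and only if $p\ge5$ and $s\ge3$.

No symmetry, smoothness, unimodality or independence is assumed. The result concerns one observation, and the prior is obtained from a fixed point equation that depends on $f$.

Section 2 constructs this prior. Sections 3.1 and 3.2 prove minimaxity and admissibility. They also treat samples of any fixed size when $f$ has moments of all orders, using explicit priors that have the tails of (1.1.1) and cover the whole range (1.1.2). Section 3.3 gives, for every $p\ge3$, a density with all moments of order less than three for which no proper Bayes estimator is minimax. Two lemmas are proved in the Appendix.

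Throughout, $c$ and $C$ are positive constants that may change from line to line, and $F\asymp G$ means $cG\le F\le CG$.

## 2. Two Stage Bayes Estimators

Let $\pi$ be bounded, positive and smooth, and let $0<\sigma\le1$. The posterior mean under the prior density $\pi(\sigma\theta)$ is
$$\delta(x)=x+\sigma g(\sigma x),\qquad g(y)=-\frac{E[Z\,\pi(y-\sigma Z)]}{\sigma\,m(y)},\qquad m(y)=E\,\pi(y-\sigma Z).\tag{2.1}$$
We shall control its risk through the Taylor remainder and the averaging operator
$$T_z(x)=\pi(x-z)-\pi(x)+z\cdot\nabla\pi(x),$$
$$AF(x)=E\Big[(1+|Z|)^3\Big\{F(x+\sigma Z)+\int_0^1F(x+t\sigma Z)\,dt\Big\}\Big].$$

For a positive definite matrix $B$ and $b>0$, put
$$\|x\|^2=x\cdot B^{-1}x,\qquad \rho(x)=(1+\|x\|^2)^{1/2},\qquad \phi_b=(1+\rho)^{-b},\qquad L=\operatorname{tr}(B\nabla^2).$$
Then $|\rho(x+z)-\rho(x)|\le\|z\|$, and $|\nabla^j\phi_b|\le C\rho^{-b-j}$ for $j\le3$. The operator $L$ is the Laplacian in the coordinates $B^{-1/2}x$, and differentiation gives
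$$-L\phi_b=\frac{b}{(1+\rho)^{b+2}}\Big\{p-2-b+\frac{p-1}{\rho}+\frac{b+2}{\rho^2}+\frac1{\rho^3}\Big\}.\tag{2.2}$$
In particular $-L\phi_{p-2}\asymp\rho^{-p-1}$.

In the rest of this section $p\ge5$, $E|Z|^3<\infty$ and $B=\Sigma^2$. **Constants depend only on $p$, $\Sigma$ and $E|Z|^3$.** They do not depend on $\sigma$, or on $\nu$ and $z$ below.

Let $\nu\ge0$ be a measurable function, not zero almost everywhere, such that $\rho^{2-p}*\nu$ is bounded. Define
$$u=\phi_{p-2}*\nu,\qquad\pi=u^2,\qquad U_j=\rho^{2-p-j}*\nu\quad(0\le j\le3),\qquad\omega=(U_3/U_0)^{1/3}.$$
Hölder's inequality gives $U_j\le U_0\omega^j$. Hence
$$0<\omega\le1,\qquad u\asymp U_0,\qquad|\nabla^ju|\le CU_j\le Cu\omega^j,\qquad-Lu\asymp U_3\asymp u\omega^3.\tag{2.3}$$

Call a positive function $F$ *log-Lipschitz* if $F(x+z)\le e^{C|z|}F(x)$ for all $x,z$. Sums, minima and positive mixtures of translates preserve this property with the same constant. Products and powers preserve it with a modified constant. Thus $\rho$, $u$, $U_j$ and $\omega$ are log-Lipschitz.

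For $z\ne0$ set
$$F=\pi\omega^3+U_1^2,\qquad M_z(x)=F(x)+\min\Big\{\int_0^1F(x-tz)\,dt,\ \frac{\pi(x)+\pi(x-z)}{|z|^2}\Big\}.$$

**Lemma 2.1.** $|\nabla T_z|+\omega|T_z|\le C|z|^2M_z$.

**Proof.** Functions written without an argument are evaluated at $x$. By (2.3), $|\nabla^j\pi|\le C\pi\omega^j$ for $j\le3$. Taylor's formula therefore gives
$$|\nabla T_z|\le C|z|^2\int_0^1F(x-tz)\,dt,\qquad|T_z|\le C|z|^2\pi\omega^2+C|z|^3\int_0^1F(x-tz)\,dt.$$
If $|z|\omega\le1$, this proves the bound with the first entry of the minimum. If $|z|\omega>1$, we estimate $T_z$ instead from
$$\pi(x-z)\le2\pi+2|z|^2\int_0^1|\nabla u(x-tz)|^2\,dt.$$
This yields $|T_z|\le C|z|^2\{\pi\omega^2+\int_0^1U_1^2(x-tz)\,dt\}$, and multiplication by $\omega\le1$ gives the same bound.

For the second entry, estimate each term of $T_z$ and $\nabla T_z$ separately:
$$|\nabla T_z|+\omega|T_z|\le C\{\pi(x-z)+\pi\omega+|z|\pi\omega^2\}.$$
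Now use $2|z|\omega^2\le\omega+|z|^2\omega^3$ and $\omega\le1$. ∎

**Lemma 2.2.** Suppose that $N=\int\rho^2u\nu$ is finite. Then for all $z\ne0$,
$$\int\pi\le CN,\qquad\int\rho^2M_z\le CN,\qquad\int\rho^2(x)\pi(x)\,\omega^3(x+z)\,dx\le CN.$$

**Proof.** For $0<a,b<p$ we have
$$\rho^{-a}*\rho^{-b}\le C\rho^{p-a-b}\quad\text{if }a+b>p,\qquad\rho^{-a}*\rho^{-p-1}\le C\rho^{-a}.\tag{2.4}$$
These follow by splitting the convolution at $x$ into the regions $\|y\|\le\|x\|/2$, $\|x-y\|\le\|x\|/2$, and the remainder, on which $\rho(y)\asymp\rho(x-y)$.

We have $N\asymp\iint\rho^2(y)\rho^{2-p}(y-y')\nu(y)\nu(y')\,dy\,dy'$. Since $\rho^2(y-y')\le2\rho^2(y)+2\rho^2(y')$, symmetry gives
$$\iint\rho^{4-p}(y-y')\,\nu(y)\nu(y')\,dy\,dy'\le CN.\tag{2.5}$$
Because $p\ge5$, we have $2p-4>p$, and (2.4) gives $\rho^{2-p}*\rho^{2-p}\le C\rho^{4-p}$. With (2.5) this proves the first bound.

Next, $\rho^2(x)\le2\rho^2(y)+2\rho^2(x-y)$ shows that $\int\rho^2U_jU_k$ is at most
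$$2\iint\Big\{\rho^2(y)\,(\rho^{2-p-j}*\rho^{2-p-k})(y-y')+(\rho^{4-p-j}*\rho^{2-p-k})(y-y')\Big\}\nu(y)\nu(y')\,dy\,dy'.$$
For $(j,k)=(1,1)$ and $(0,3)$, (2.4) bounds the first convolution by $C\rho^{2-p}$ and the second by $C\rho^{4-p}$. Since $\pi\omega^3\asymp U_0U_3$, we obtain
$$\int\rho^2F\le CN.\tag{2.6}$$

Where $\rho(x)\ge2\|z\|$, we have $\rho(x)\le2\rho(x-tz)$ for $0\le t\le1$, and we use the first entry of the minimum in $M_z$. Elsewhere $\rho^2(x)\le C|z|^2$, and we use the second. Thus $\int\rho^2M_z\le5\int\rho^2F+C\int\pi\le CN$.

For the last bound, let $H>0$ be smooth and let $\chi$ be smooth with compact support. Integration by parts gives the classical identity behind Hardy's inequality,
$$\int\Big(\nabla\chi\cdot B\nabla\chi+\frac{LH}H\chi^2\Big)=\int H^2\,\nabla(\chi/H)\cdot B\nabla(\chi/H)\ge0.$$
Taking $H=u(\cdot+z)$ and using (2.3), we get $\int\omega^3(x+z)\chi^2(x)\,dx\le C\int|\nabla\chi|^2$.

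Now take $\chi(x)=\rho(x)u(x)\chi_0(x/n)$, where $\chi_0$ is a smooth cutoff equal to one near the origin. Then $|\nabla\chi|^2\le C(\pi+\rho^2U_1^2)$ uniformly in $n\ge1$. Fatou's lemma, the first bound and (2.6) complete the proof. ∎

We now choose $\nu$ so that $\omega^3$, which measures the superharmonicity of $u$, dominates all the remainder terms pointwise.

**Theorem 2.1.** Let $p\ge5$ and $E|Z|^3<\infty$. For each $0<\sigma\le1$ there is a function $\nu$ for which $\pi$ is bounded and integrable and, everywhere on $\mathbf R^p$,
$$E[(1+|Z|)^3M_{\sigma Z}]\le C\pi\omega^3,\qquad A(\omega^3)\le C\omega^3,\qquad\rho^{-2}\le C\omega^3.\tag{2.7}$$
The constant $C$ does not depend on $\sigma$.

**Proof.** Define
$$\Phi[\nu]=u^{-1}E[(1+|Z|)^3M_{\sigma Z}]+u\,A(\omega^3)+u\rho^{-2}.$$
This function is log-Lipschitz. By Lemma 2.2 and Tonelli's theorem there is a constant $C_1$ such that
$$\int\rho^2u\,\Phi[\nu]\le C_1N.\tag{2.8}$$
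Let $\eta=1/(2C_1)$, and let $\nu_0$ be the indicator of the unit ball. We shall solve
$$\nu=\nu_0+\eta\,\Phi[\nu].\tag{2.9}$$
If $\nu\ge\nu_0$, then $u\ge c\rho^{2-p}$. Since $M_z\le C\sup\pi$, it follows that
$$\Phi[\nu]\le C(\sup u)^2\rho^{p-2}.\tag{2.10}$$

*Step 1: a solution on a ball.* Let $D_n=\{|x|\le n\}$. On the Banach space $C(D_n)$ consider the map
$$\Psi h=\eta\,\Phi[\nu_0+h^+1_{D_n}]\big|_{D_n}.$$
By (2.10), the log-Lipschitz property and the Arzelà–Ascoli theorem, $\Psi$ sends bounded sets to relatively compact sets.

If $h_k\to h$ uniformly, the corresponding functions $u$, $U_j$ and $\omega$ converge pointwise and boundedly on $\mathbf R^p$. Dominated convergence gives $\Psi h_k\to\Psi h$ pointwise, and equicontinuity makes the convergence uniform. So $\Psi$ is continuous.

Suppose $h=\lambda\Psi h$ with $0\le\lambda\le1$. Then $h\ge0$, and $\nu=\nu_0+h1_{D_n}$ satisfies $\nu\le\nu_0+\eta\Phi[\nu]$ and $N<\infty$. Since $u$ is log-Lipschitz, $(\sup u)^2\le C\int\pi\le CN$. Hence (2.8) gives
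$$N\le\int\rho^2u\nu_0+\tfrac12N\le C\sqrt N+\tfrac12N.$$
Consequently, uniformly in $n$ and $\lambda$,
$$N\le C,\qquad\sup u\le C,\qquad\int\pi\le C,\qquad\Phi[\nu]\le C\rho^{p-2}.\tag{2.11}$$

The Leray–Schauder theorem ([11], Theorem 11.3) states that a continuous compact map $\Psi$ of a Banach space into itself has a fixed point if the solutions of $h=\lambda\Psi h$, $0\le\lambda\le1$, form a bounded set. We therefore obtain functions $\nu_n=\nu_0+\eta\Phi[\nu_n]1_{D_n}$ satisfying (2.11).

*Step 2: passage to the limit.* By (2.11) and the Arzelà–Ascoli theorem, a subsequence of $\nu_n$ converges locally uniformly to some $\nu\ge\nu_0$. The bounds $N\le C$ and $u\ge c\rho^{2-p}$ give $\int\rho^{4-p}\nu_n\le C$, so
$$\int_{|y|>t}\rho^{2-p}\nu_n\le Ct^{-2}.$$
The same holds for $\nu$ by Fatou's lemma. Hence the functions $u$, $U_j$ and $\omega$ belonging to $\nu_n$ converge pointwise and boundedly to those belonging to $\nu$. Dominated convergence now gives (2.9). The limit $u$ is bounded, and $\int\pi\le C$ by Fatou's lemma.

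*Step 3: the inequalities.* By (2.9) and the log-Lipschitz property of $\Phi[\nu]$,
$$U_3(x)\ge c\int_{|y-x|\le1}\nu(y)\,dy\ge c\,\Phi[\nu](x).$$
Thus $\Phi[\nu]\le Cu\omega^3$. The three terms of $\Phi[\nu]$ give the three inequalities in (2.7). ∎

**Remark 2.1.** These are two stage priors. The function $t\mapsto(1+\sqrt{1+t})^{-b}$ is completely monotone and vanishes at infinity. By Bernstein's theorem, $\phi_b$ is therefore a mixture of the densities of $N_p(0,\tau B)$. A product of two translates of such densities is a multiple of the density of some $N_p(\mu,\tau B)$. Hence $\pi=(\phi_{p-2}*\nu)^2$ is a mixture of normal densities of this form, with finite mixing measure since $\int\pi<\infty$.

**Remark 2.2.** Passing from the integral bound (2.8) to the pointwise bounds (2.7) is a nonlinear version of an idea of Rubio de Francia [18]. Improper priors built from potentials adapted to the sampling law are used for prediction by Li and Komaki [13].

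## 3. Minimaxity and Admissibility of Two Stage Bayes Estimators

### 3.1. Minimaxity

The first lemma expands the risk of (2.1), with a remainder bound valid at every $\theta$.

**Lemma 3.1.1.** Let $0<\sigma\le1$ and $K\ge1$. Let $u$ be any bounded positive smooth function, let $\pi=u^2$, and let $\omega:\mathbf R^p\to(0,1]$ be continuous. Suppose that

(i) $E|Z|^3\le K$, and $|\nabla^ju|\le Ku\omega^j$ for $j=1,2,3$;

(ii) $m\ge\pi/K$;

(iii) $E[(1+|Z|)(|\nabla T_{\sigma Z}|+\omega|T_{\sigma Z}|)]\le K\sigma^2\pi\omega^3$;

(iv) $A(\omega^3)\le K\omega^3$.

Then the estimator (2.1) satisfies, for all $\theta$,
$$\Big|R(\theta,\delta)-\operatorname{tr}\Sigma-4\sigma^2\,\frac{\operatorname{tr}(\Sigma^2\nabla^2u)}{u}(\sigma\theta)\Big|\le Q(K)\,\sigma^3\omega^3(\sigma\theta),$$
where $Q$ is a polynomial depending only on $p$.

**Lemma 3.1.2.** Assume only that $E|Z|^2<\infty$. The minimax risk is $\operatorname{tr}\Sigma$. Every minimax estimator $\delta(x)=x+\gamma(x)$ satisfies, for $r\ge1$,
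$$\int_{|x|\le r}|\gamma(x)|^2dx\le Cr^{p-2},\qquad\int_{|\theta|\le r}\{\operatorname{tr}\Sigma-R(\theta,\delta)\}\,d\theta\le Cr^{p-2},$$
where $C$ depends only on $f$.

Both lemmas are proved in the Appendix.

**Remark 3.1.1.** The leading term in Lemma 3.1.1 is familiar. Superharmonicity of a square root as a route to minimaxity comes from Stein [19] and from Fourdrinier, Strawderman and Wells [10]. Differential approximations of risk outside the normal family go back to Brown [3], [5], Berger [1] and Levit [12]. Spreading out a proper prior to secure minimaxity is also used in [2]. What Theorem 2.1 adds is a proper prior for which the leading term dominates the remainder everywhere under only three moments.

**Theorem 3.1.1.** Let $p\ge5$ and $E|Z|^3<\infty$. There are $\sigma_0,c>0$, depending only on $p$, $\Sigma$ and $E|Z|^3$, with the following property. For $0<\sigma\le\sigma_0$ and $\pi$ as in Theorem 2.1, the proper Bayes estimator (2.1) satisfies
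$$R(\theta,\delta)\le\operatorname{tr}\Sigma-\frac{c\,\sigma^2}{1+\sigma^2|\theta|^2}\qquad\text{for all }\theta.\tag{3.1.1}$$
In particular, it is minimax.

**Proof.** We apply Lemma 3.1.1. Condition (i) follows from (2.3). Since $\pi$ is log-Lipschitz, $m\ge\pi Ee^{-C|Z|}\ge\pi e^{-CE|Z|}$, which gives (ii). Conditions (iii) and (iv) follow from Lemma 2.1 and (2.7). The resulting $K$ does not depend on $\sigma$.

Since $B=\Sigma^2$, (2.3) gives $\operatorname{tr}(\Sigma^2\nabla^2u)/u\le-c\omega^3$. Therefore
$$R(\theta,\delta)-\operatorname{tr}\Sigma\le-\sigma^2\{4c-Q(K)\sigma\}\,\omega^3(\sigma\theta).$$
Choose $\sigma_0\le1$ with $Q(K)\sigma_0\le2c$, and use the last inequality in (2.7). Minimaxity follows from Lemma 3.1.2. ∎

**Remark 3.1.2.** By the second bound in Lemma 3.1.2, the order $|\theta|^{-2}$ of the saving in (3.1.1) cannot be improved by any minimax estimator.

With more moments the prior can be written explicitly, and samples can be treated. Let $X_1,\dots,X_n$ be independent with density $f(x-\theta)$, and put $Y=(X_2-X_1,\dots,X_n-X_1)$. Pitman's estimator is $\hat X=X_1-E_{\theta=0}(X_1\mid Y)$. Write $\Sigma(Y)$ for its conditional covariance matrix given $Y$, and $R_P=E\operatorname{tr}\Sigma(Y)$ for its constant risk. The conditional law has a density, so $\Sigma(Y)$ is almost surely positive definite.

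**Theorem 3.1.2.** Let $p\ge3$ and $n\ge1$, let $f$ have moments of all orders, and let $B=E[\Sigma(Y)^2]$. For each $\alpha$ in the range (1.1.2) and all sufficiently small $\sigma>0$, the posterior mean under the two stage prior density
$$\Big(1+\sqrt{1+\sigma^2\,\theta\cdot B^{-1}\theta}\,\Big)^{-2\alpha(p-2)-2}\tag{3.1.2}$$
has risk less than $R_P$ everywhere and is minimax. The prior is proper exactly when $\alpha>1/2$.

**Proof.** Put $Z=\hat X-\theta$. The law of $(Z,Y)$ does not depend on $\theta$, $E(Z\mid Y)=0$, and $Z$ has moments of all orders. The posterior mean is (2.1) evaluated at $\hat X$, with expectations taken conditionally on $Y$.

For any $b>0$, take $u=\phi_b$ and $\omega=1/\rho$. The ratio $\rho(x+z)/\rho(x)$ and its reciprocal are at most $1+\|z\|$. This fact and Taylor's formula give
$$\pi(x-z)\ge c(1+|z|)^{-2b}\pi(x),\qquad\omega^3(x+z)\le C(1+|z|)^3\omega^3(x),$$
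$$|\nabla T_z|+\omega|T_z|\le C|z|^2(1+|z|)^{2b+3}\pi\omega^3.$$
Hence (i)–(iv) hold for the conditional law with $K(Y)=C\,E[(1+|Z|)^{2b+6}\mid Y]$; for (ii) we use Jensen's inequality. Since $E\,Q(K(Y))<\infty$, integrating the conclusion of Lemma 3.1.1 over $Y$ yields
$$\Big|R(\theta,\delta)-R_P-4\sigma^2\frac{L\phi_b}{\phi_b}(\sigma\theta)\Big|\le C\sigma^3\rho^{-3}(\sigma\theta).\tag{3.1.3}$$

For $b=p$ the prior is proper, and by (3.1.3) its Bayes risk tends to $R_P$ as $\sigma\to0$. So $R_P$ is the minimax risk.

The prior (3.1.2) corresponds to $b=\alpha(p-2)+1$, and (1.1.2) says that $0<b\le p-2$. For such $b$, (2.2) gives $L\phi_b/\phi_b\le-c\rho^{-3}$. Thus $R(\theta,\delta)<R_P$ for all $\theta$ once $\sigma$ is small. Finally, the prior is proper exactly when $2b>p$, that is, when $\alpha>1/2$. ∎

### 3.2. Admissibility

**Theorem 3.2.1.** The estimators of Theorem 3.1.1 are admissible. So are those of Theorem 3.1.2 with $p\ge5$ and $\frac12<\alpha\le1-\frac1{p-2}$.

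**Proof.** In both cases the prior is proper with a positive density, and the Bayes risk is finite. Suppose $\delta_1$ has risk nowhere larger than that of $\delta$. The difference of their Bayes risks is the marginal expectation of $|\delta_1-\delta|^2$, which must then vanish. So $P_\theta(\delta_1\ne\delta)=0$ for almost every $\theta$.

This probability is continuous in $\theta$, because translation is continuous in $L^1$. It therefore vanishes for every $\theta$, and the two risks coincide. ∎

### 3.3. Sharpness of the Conditions

Let $p\ge3$ and $d=p-2$, and write $x=(v,w)\in\mathbf R^d\times\mathbf R^2$. For $j\ge1$ put
$$r_j=e^{j!},\qquad\varepsilon_j=c_0\,r_j^{-3+2/j},$$
where $c_0$ makes $\sum\varepsilon_j=1$. Let $V_d$ be the volume of the unit ball of $\mathbf R^d$, and let $\varphi_2$ be the standard bivariate normal density. Define
$$f(v,w)=\varphi_2(w)\sum_{j\ge1}\frac{\varepsilon_j}{V_d\,r_j^d}\,1\{|v|\le r_j\}.\tag{3.3.1}$$
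This density is bounded, even, and bounded away from zero on compact sets. Since $\sum\varepsilon_jr_j^s<\infty$ for $s<3$, it has all moments of order less than three.

**Theorem 3.3.1.** For every $p\ge3$, no proper Bayes estimator is minimax under the density (3.3.1).

**Proof.** Suppose that the Bayes estimator for a probability measure $\Pi$ is minimax. Let $m(x)=\int f(x-\theta)\,\Pi(d\theta)>0$. The estimator agrees almost everywhere with the posterior mean $x+\gamma(x)$, where
$$\gamma(x)m(x)=-\int(x-\theta)f(x-\theta)\,\Pi(d\theta).\tag{3.3.2}$$
The last two coordinates of $\gamma$ equal $\nabla_w\log m$. Both $\log m$ and $\nabla_w\log m$ are locally bounded.

Take $j$ large and put $r=r_j$. Constants below do not depend on $j$. The set
$$S=\{v\in\mathbf R^d:|v|\le r/2,\ v_1\ge r/4\}$$
has volume $|S|=cr^{p-2}$. Lemma 3.1.2 gives
$$\frac1{|S|}\int_{S\times\{|w|\le r\}}|\gamma|^2\le C.\tag{3.3.3}$$

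*Step 1: a lower bound for $m$ near $w=0$.* Let $v\in S$ and $|w|\le1$, and write $\theta=(\xi,\zeta)\in\mathbf R^d\times\mathbf R^2$. By (3.3.2),
$$-\gamma_1m=\sum_i\frac{\varepsilon_i}{V_d\,r_i^d}\int(v_1-\xi_1)\,1\{|v-\xi|\le r_i\}\,\varphi_2(w-\zeta)\,\Pi(d\theta).$$
The terms with $i<j$ sum to at least $-r_{j-1}m$.

In the terms with $i\ge j$, consider first the region $|\xi|\le r/8$. There the indicator equals one and $v_1-\xi_1\ge r/8$. For large $j$ this region contains a fixed compact set of positive $\Pi$-measure, so it contributes at least $c\,\varepsilon_jr^{1-d}$. The region $|\xi|>r/8$ contributes, in absolute value, at most
$$C\,\Pi(|\xi|>r/8)\sum_{i\ge j}\varepsilon_ir_i^{1-d}=o(\varepsilon_jr^{1-d}).$$
Hence, for large $j$,
$$(|\gamma|+r_{j-1})\,m\ge c\,\varepsilon_jr^{1-d}\qquad\text{on }S\times\{|w|\le1\}.\tag{3.3.4}$$

Let $E_1=S\times\{1/2\le|w|\le1\}$. By (3.3.3), the mean of $|\gamma|$ over $E_1$ is at most $C$. By (3.3.4) and Jensen's inequality, the mean $\ell_1$ of $\log m$ over $E_1$ satisfies
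$$\ell_1\ge\log(\varepsilon_jr^{1-d})-\log r_{j-1}-C.\tag{3.3.5}$$

*Step 2: the bound spreads away from $w=0$.* Let $\ell(t)$ be the mean of $\log m$ over $S\times\{|w|=t\}$. Since $|\nabla_w\log m|\le|\gamma|$, (3.3.3) gives $\int_0^r\ell'(t)^2\,t\,dt\le C$. By the Cauchy–Schwarz inequality,
$$|\ell(t_2)-\ell(t_1)|\le C\sqrt{\log r}\qquad(1/2\le t_1\le t_2\le r).$$
The mean $\ell_2$ of $\log m$ over $E_2=S\times\{r/2\le|w|\le r\}$ therefore satisfies
$$\ell_2\ge\ell_1-C\sqrt{\log r}.\tag{3.3.6}$$

*Step 3: contradiction.* Since $\int m=1$ and $|E_2|=cr^p$, Jensen's inequality gives $\ell_2\le C-p\log r$. Combine this with (3.3.5) and (3.3.6). As $p+1-d=3$, we find
$$\log(\varepsilon_jr_j^3)-\log r_{j-1}\le C\sqrt{\log r_j}.$$
The left side equals $(j-1)!+\log c_0$, and the right side equals $C\sqrt{j!}$. This is impossible for large $j$. ∎

Theorems 3.1.1, 3.2.1 and 3.3.1 together give the main result.

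**Theorem 3.3.2.** Let $p\ge1$ and $s\ge2$. For one observation $X=\theta+Z$ and squared error loss, the following are equivalent.

(a) For every density on $\mathbf R^p$ with mean zero and $E|Z|^s<\infty$, there is a proper Bayes minimax estimator of $\theta$.

(b) $p\ge5$ and $s\ge3$.

When they hold, the estimator can be chosen to be admissible, to be Bayes for a proper two stage prior, and to satisfy (3.1.1).

**Proof.** Theorems 3.1.1 and 3.2.1 and Remark 2.1 show that (b) implies (a) and the last assertion. If $p\ge5$ and $s<3$, then (a) fails by Theorem 3.3.1.

If $p\le4$, then (a) fails for the standard normal density $\varphi$. This is known ([4], [21]), and we include a short argument covering arbitrary priors. Suppose that $\Pi$ is a probability measure, $m=\varphi*\Pi$, and $\delta(x)=x+\gamma(x)$ is minimax, where $\gamma=\nabla\log m$.

Then $|\log m(x)|\le C(1+|x|^2)$ and $E_\theta|\gamma(X)|^2\le4p$. For $W=\varphi*\log m$, integration by parts gives $\nabla W(\theta)=E_\theta\gamma(X)$ and $\Delta W(\theta)=E_\theta[Z\cdot\gamma(X)]$. Hence
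$$4e^{-W/2}\Delta e^{W/2}=2\Delta W+|\nabla W|^2\le R(\theta,\delta)-p\le0.$$
A positive superharmonic function on $\mathbf R^p$ is constant if $p\le2$, and is at least $c|\theta|^{2-p}$ on $|\theta|\ge1$ if $p\ge3$. So $\int e^W=\infty$ when $p\le4$. But Jensen's inequality gives $e^W\le\varphi*m$, which is integrable. ∎

**Remark 3.3.1.** Necessity in Theorem 3.3.2 refers to the whole class of densities. We do not claim that every individual density with $p\le4$, or with infinite third moment, lacks a proper Bayes minimax estimator.

## Appendix

**Proof of Lemma 3.1.1.** Write $F\lesssim G$ if $F\le Q(K)G$ for some polynomial $Q$ depending only on $p$. Put $g_0=\Sigma\nabla\log\pi$. By (i),
$$|g_0|\lesssim\omega,\qquad|\nabla g_0|\lesssim\omega^2,\qquad|\nabla^2g_0|\lesssim\omega^3.\tag{A.1}$$

Let $a_0=E\,T_{\sigma Z}$ and $a_1=-\sigma^{-1}E[Z\,T_{\sigma Z}]$. Since $EZ=0$,
$$m=\pi+a_0,\qquad mg=\pi g_0+a_1,\qquad e:=g-g_0=\frac{a_1-a_0g_0}{m}.$$
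The derivatives of $\pi$ up to order three are bounded, so we may differentiate under the expectations. Condition (iii) gives
$$|a_0|+|a_1|\lesssim\sigma\pi\omega^2,\qquad|\nabla a_0|+|\nabla a_1|\lesssim\sigma\pi\omega^3.$$
In particular $|\nabla m|\lesssim\pi\omega$. From (ii), (A.1), $\omega\le1$ and the quotient rule we obtain
$$|e|\lesssim\sigma\omega^2,\qquad|\nabla e|\lesssim\sigma\omega^3.\tag{A.2}$$

Put $y=\sigma\theta$. Expanding the loss and using $E[Z\cdot g(y)]=0$ gives
$$\frac{R(\theta,\delta)-\operatorname{tr}\Sigma}{\sigma^2}=2E\int_0^1Z\cdot\nabla g(y+t\sigma Z)Z\,dt+E|g(y+\sigma Z)|^2.\tag{A.3}$$
Let $J=\int_0^1\omega^3(y+t\sigma Z)\,dt$. By (A.1) and (A.2),
$$\int_0^1|\nabla g(y+t\sigma Z)-\nabla g_0(y)|\,dt\lesssim\sigma(1+|Z|)J,$$
$$\big||g(y+\sigma Z)|^2-|g_0(y)|^2\big|\lesssim\sigma\,\omega^3(y+\sigma Z)+\sigma|Z|J.$$
So the right side of (A.3) differs from $2\operatorname{tr}(\Sigma\nabla g_0(y))+|g_0(y)|^2$ by an amount $\lesssim\sigma A(\omega^3)(y)$. By (iv) this is $\lesssim\sigma\omega^3(y)$.

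Finally, $g_0=2\Sigma\nabla u/u$ gives
$$2\operatorname{tr}(\Sigma\nabla g_0)+|g_0|^2=4\operatorname{tr}(\Sigma^2\nabla^2u)/u.\qquad∎$$

**Proof of Lemma 3.1.2.** Define a probability measure $\kappa$ by
$$\int h\,d\kappa=\frac1{\operatorname{tr}\Sigma}\,E\Big[|Z|^2\int_0^1h(tZ)\,dt\Big].$$
For $r\ge1$ let
$$q_0(\theta)=\exp\{-(1+|\theta|^2/r^2)^{1/2}\},\qquad q=\sum_{k\ge0}2^{-k}\,\kappa^{*k}*q_0.$$
Then
$$q\ge q_0,\qquad\int q=Cr^p,\qquad|\nabla q|\le q/r,\qquad\kappa*q\le2q.$$

Put $m_q(x)=E\,q(x-Z)$ and $n_q(x)=-E[Z\,q(x-Z)]$. We have $m_q\ge q\,Ee^{-|Z|}=cq$. Since $EZ=0$,
$$|n_q(x)|\le E\Big[|Z|^2\int_0^1|\nabla q(x-tZ)|\,dt\Big]\le\frac{\operatorname{tr}\Sigma}{r}\,(\kappa*q)(x)\le\frac Cr\,q(x).$$
Therefore $I:=\int|n_q|^2/m_q\le Cr^{-2}\int q\le Cr^{p-2}$.

Let $\delta(x)=x+\gamma(x)$ have bounded risk. Then $\int|\gamma|^2m_q<\infty$, and Fubini's theorem gives
$$\int\{R(\theta,\delta)-\operatorname{tr}\Sigma\}\,q(\theta)\,d\theta=\int\big(|\gamma|^2m_q-2\gamma\cdot n_q\big)=\int\Big|\gamma-\frac{n_q}{m_q}\Big|^2m_q-I.\tag{A.4}$$
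Hence $\sup_\theta R(\theta,\delta)\ge\operatorname{tr}\Sigma-Cr^{-2}$ for every $r\ge1$. Since $X$ has risk $\operatorname{tr}\Sigma$, this is the minimax risk.

If $\delta$ is minimax, the integrand on the left of (A.4) is nonpositive. It follows that
$$\int(\operatorname{tr}\Sigma-R)\,q\le I,\qquad\int|\gamma|^2m_q\le4I.$$
Both $q$ and $m_q$ are at least $c$ on the ball of radius $r$, which proves the two bounds. ∎
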